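# Small-Loss Dynamic Regret for Efficient Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-stationary contextual bandits, the best known oracle-efficient and parameter-free guarantee is $\min\{\sqrt{ST},\ \bar\Delta^{1/3}T^{2/3}+\sqrt T\}$, where $S$ counts stationary periods and $\bar\Delta$ is the total variation. This bound does not improve when good policies rarely incur a loss. We give an oracle-efficient algorithm whose regret against the best policy of each round is, with high probability and up to logarithmic factors,
$$\min\Big\{\sqrt{dSL^\star}+dS,\ \ (d\bar\Delta TL^\star)^{1/3}+\sqrt{d\bar\Delta T}+\sqrt{dL^\star}+d\Big\}.$$
Here $L^\star\le T$ is the total expected loss of that benchmark, and $d=K\ln N$ for $K$ actions and $N$ policies. The algorithm knows none of $S,\bar\Delta,L^\star$, and no realizability is assumed. The bound recovers the previous one at $L^\star=T$ and can be polynomially smaller otherwise. Both parts follow from one inequality that holds for every piecewise stationary approximation of the environment. Matching lower bounds show that each part is optimal up to logarithmic factors.

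## 1 Introduction

A contextual bandit learner in a changing environment should be compared with a policy that changes too. Luo, Wei, Agarwal and Langford (2018) showed that this can be done while accessing the policy class only through an optimization oracle. Their Ada-ILTCB attains the minimax rates when tuned with the amount of change. Their Ada-BinGreedy needs no tuning but has slower rates. Chen, Lee, Luo and Wei (2019) then obtained the minimax rates without tuning, and Wei and Luo (2021) recovered them through a general reduction.

These rates are set by instances in which every policy often suffers a loss. If each stationary period has a perfect policy, one hopes to pay about $d$ per period, yet the known guarantee is still $\sqrt{dST}$. Replacing $T$ by the loss of the benchmark is difficult even for i.i.d. data. Agarwal et al. (2017) posed it as an open problem, and Marinov (2026) recently gave an oracle-efficient solution.

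We obtain such a bound in non-stationary environments (Table 1). For example, with $S=T^{1/4}$ and $L^\star=\sqrt T$, the regret falls from $T^{5/8}$ to $T^{3/8}$. With $\bar\Delta=1$ and $L^\star\le\sqrt T$, it falls from $T^{2/3}$ to $\sqrt T$.

| Algorithm | Parameter-free? | Switching regret | Dynamic regret |
|---|---|---|---|
| Ada-ILTCB (Luo et al., 2018) | no | $\sqrt{ST}$ | $\bar\Delta^{1/3}T^{2/3}+\sqrt T$ |
| Ada-BinGreedy (Luo et al., 2018) | yes | $S^{1/4}T^{3/4}$ | $\Delta^{1/5}T^{4/5}+T^{3/4}$ |
| Chen et al. (2019); Wei and Luo (2021) | yes | $\sqrt{ST}$ | $\bar\Delta^{1/3}T^{2/3}+\sqrt T$ |
| Marinov (2026) | yes | $\sqrt{L^\star}+1$, for $S=1$ only | none |
| **Ada-Gate (this paper)** | yes | $\sqrt{SL^\star}+S$ | $(\Delta_\rho TL^\star)^{1/3}+\sqrt{\Delta_\rho T}+\sqrt{L^\star}+1$ |

*Table 1: Oracle-efficient guarantees, omitting $d$ and logarithms. The measures $\Delta\le\Delta_\rho\le\bar\Delta$ are defined in Section 2.*

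The result does not follow by inserting a stationary algorithm into the reduction of Wei and Luo, which handles only regret rates of at least $\sqrt T$. There is also a structural obstacle. A small-loss learner cannot simply sample from a mixture of policies (Marinov, 2026, Theorem 1), so it may beat the best policy by an unpredictable margin. A fresh copy that outperforms an older one is therefore no evidence of change.

We instead maintain a chain of strategies whose values agree up to their respective accuracies. Each strategy carries a testable certificate that no policy is much better. The procedure that extends the chain is designed so that perturbed rounds affect it only through their total size.

**Related work.** Restarting after a failed test comes from Luo et al. (2018). Random checks at several scales are due to Auer et al. (2019) and Chen et al. (2019). From the latter we also take the replay of earlier strategies and the end-of-block test.

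Our estimates are a form of implicit exploration (Kocák et al., 2014; Neu, 2015). Suppressing unlikely actions to get small-loss bounds appears in Allenberg et al. (2006) and in the inefficient contextual algorithm of Allen-Zhu et al. (2018). The closest work to our refinement procedure is Marinov (2026), which already uses damped losses as certificates, small best-response steps, and incrementally updated estimates. We arrange the increments in a binary indexed tree (Fenwick, 1994). Diluting corruption by random subsampling is an idea of Lykouris, Mirrokni and Paes Leme (2018).

Lykouris, Sridharan and Tardos (2018) prove small-loss bounds for shifting comparators outside the oracle model. Wei et al. (2016) study variance in non-stationary bandits and show that small variance does not remove the dependence on $T$. Two recent results for adversarial losses still scale with $\sqrt T$: Zhang (2026) adapts to comparator switches without contexts, and Banihashem and Hajiaghayi (2026) obtain oracle-efficient static regret with i.i.d. contexts.

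## 2 Preliminaries

We use the model of Luo et al. (2018), written with losses (one minus rewards). There are $K\ge2$ actions and a class $\Pi$ of $N\ge2$ policies $\pi:\mathcal X\to[K]$. Distributions $\mathcal D_1,\dots,\mathcal D_T$ on $\mathcal X\times[0,1]^K$ are fixed in advance, and the pairs $(x_t,\ell_t)\sim\mathcal D_t$ are independent. In round $t$ the learner sees $x_t$, chooses $a_t$, and observes $\ell_t(a_t)$. We set $d=K\ln N$. The notation $\widetilde O$ hides a fixed power of $\ln(2T/\delta)$, where $\delta\in(0,1)$ is the failure probability.

A *rule* is a measurable $g:\mathcal X\times[K]\to[0,1]$ with $\sum_ag(x,a)\le1$ for all $x$. It is a *strategy* if equality always holds. A policy $\pi$ is identified with the strategy $\mathbf 1\{\pi(x)=a\}$. Operations on functions of $(x,a)$ are pointwise. For a distribution $P$, let
$$\mathcal L_P(g)=\mathbb E_{(x,\ell)\sim P}\sum_ag(x,a)\ell(a).$$
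Write $\mathcal L_t=\mathcal L_{\mathcal D_t}$. If $q_t$ is the strategy played in round $t$, define for an interval $W$
$$\mathcal L_W(g)=\frac1{|W|}\sum_{t\in W}\mathcal L_t(g),\qquad \widehat{\mathcal L}_W(g)=\frac1{|W|}\sum_{t\in W}\frac{g(x_t,a_t)\ell_t(a_t)}{q_t(x_t,a_t)}.$$
Let $\pi_t^\star$ minimize $\mathcal L_t$ over $\Pi$. The regret and the benchmark's loss are
$$\mathrm{Reg}=\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(\pi_t^\star(x_t))\big),\qquad L_I^\star=\sum_{t\in I}\mathcal L_t(\pi^\star_t),\qquad L^\star=L^\star_{[T]}.$$

We compare distributions by $\rho(P,P')=\sup_g|\mathcal L_P(g)-\mathcal L_{P'}(g)|\le1$, with the supremum over rules. The number of stationary periods is $S=1+\sum_{t\ge2}\mathbf 1\{\mathcal D_t\ne\mathcal D_{t-1}\}$. The three variation measures are
$$\Delta=\sum_{t\ge2}\max_{\pi\in\Pi}|\mathcal L_t(\pi)-\mathcal L_{t-1}(\pi)|,\qquad \Delta_\rho=\sum_{t\ge2}\rho(\mathcal D_t,\mathcal D_{t-1}),\qquad\bar\Delta=\sum_{t\ge2}\|\mathcal D_t-\mathcal D_{t-1}\|_1 .$$
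Policies are rules and $\sum_ag(x,a)\ell(a)\in[0,1]$, so $\Delta\le\Delta_\rho\le\bar\Delta$. For multi-armed bandits, $\Delta_\rho=\Delta$.

**Definition 1.** Given a list of pairs $(x,z)\in\mathcal X\times\mathbb R^K$, the *oracle* returns a policy minimizing $\sum z(\pi(x))$. An algorithm is *oracle-efficient* if it runs in time polynomial in $T,K,\ln N$ when each oracle call has unit cost.

## 3 The Ada-Gate Algorithm

### 3.1 Levels and tests

The algorithm runs in *epochs*, separated by restarts. Each epoch builds *levels* $(p_0,v_0),(p_1,v_1),\dots$, where $p_j$ is a strategy and $v_j$ is a number intended to approximate its loss within $\varepsilon_j=8^{-j}$. Block $j$ of the epoch builds level $j+1$.

Fix the following quantities, whose constants are not optimized:
$$J=\lfloor\log_2T\rfloor+1,\quad \Lambda=\ln\frac{100JT^2}\delta,\quad\Gamma=\Lambda+\ln N,\quad\lambda=\frac{2^{-22}}J,\quad\sigma=\frac1{2J}.$$
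Level $j$ has parameters
$$s_j=\max\{8,\lceil v_j/\varepsilon_j\rceil\},\quad m_j=600KJs_j,\quad\beta_j=8^j\lceil\Gamma/\lambda^2\rceil,\quad n_j=32Jm_j\beta_j .$$
Block $j$ is scheduled for $n_j$ rounds. Its *budget* is
$$R_j=n_j\varepsilon_j=Ds_j,\qquad\text{where } D=19200KJ^2\lceil\Gamma/\lambda^2\rceil=\widetilde O(d).$$
We assume $n_0=8D\le T$, since otherwise every algorithm satisfies our theorem.

Let $w(c)=c/(1+c)$. For a strategy $p$ and a scale $M$, the rule $\pi\,w(Mp)$ discounts the actions of $\pi$ that $p$ rarely plays. Its loss is a lower bound on the loss of $\pi$, and it can be estimated by playing $p$.

**Definition 2.** Level $i$ is *$\kappa$-good for $P$* if
$$\mathcal L_P(p_i)\le v_i+\kappa\varepsilon_i\qquad\text{and}\qquad\min_{\pi\in\Pi}\mathcal L_P\big(\pi\,w(8\kappa m_ip_i)\big)\ge v_i-\kappa\varepsilon_i.\tag{1}$$

Both requirements weaken as $\kappa$ grows. In block $j$, the procedure $\mathrm{Test}(i,W)$ *passes* if (1) holds with $\widehat{\mathcal L}_W$ in place of $\mathcal L_P$ and with $\kappa=\kappa_j:=1+(2j+1)\sigma$. The slow increase of $\kappa_j$ prevents an old perturbation from causing a restart much later.

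> **Algorithm 1: Ada-Gate**
>
> Begin each epoch with $p_0\equiv1/K$ and $v_0=1$. For $j=0,1,\dots$, run block $j$ as follows, with Algorithm 2 alongside it. Stop after round $T$.
>
> 1. For each $i<j$, divide the block from its start into $\lfloor n_j/n_i\rfloor$ consecutive *level-$i$ slots* of length $n_i$. When a slot begins, declare it *replayed* with probability $\varepsilon_j/\varepsilon_i$, using a fresh coin.
> 2. In round $t$, set $\alpha_{t,i}=\frac1{2J}$ if $t$ lies in a replayed level-$i$ slot, and $\alpha_{t,i}=\frac{\varepsilon_j}{2J\varepsilon_i}$ otherwise. With $b_t$ the strategy requested by Algorithm 2, play
> $$q_t=\tfrac12b_t+\sum_{i<j}\alpha_{t,i}p_i+\Big(\tfrac12-\sum_{i<j}\alpha_{t,i}\Big)p_j.$$
> 3. After round $t$, restart if any of the following holds.
>    - (a) The sum of $\ell_\tau(a_\tau)-v_j$ over the block so far exceeds $12\Lambda R_j$.
>    - (b) A replayed level-$i$ slot $W$ has just been completed and $\mathrm{Test}(i,W)$ fails.
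>    - (c) The whole block $B$ has just been completed and $\mathrm{Test}(i,B)$ fails for some $i\le j$.
> 4. If the block ends without a restart, take $(p_{j+1},v_{j+1})$ from Algorithm 2.

### 3.2 Refining a level

The refinement procedure keeps a weight $c_k(x,a)$ for each context and action. It repeatedly finds a policy with the smallest estimated discounted loss. That policy's action is accepted only with probability $w(c_k(x,a))$, and we call this a *gated* step. The acceptance probability is then added to the weight, so an action that keeps being proposed soon passes the gate.

For $k\ge1$, let $\mathrm{low}(k)$ be the largest power of two dividing $k$, and put $k^-=k-\mathrm{low}(k)$.

> **Algorithm 2: Refine** (the index $j$ is omitted from $p,v,m,\beta,\varepsilon$)
>
> Divide the block into consecutive *phases* $W_0,\dots,W_{m-1}$, with $|W_k|=4\beta\,\mathrm{low}(k)$ for $k\ge1$ and all remaining rounds in $W_0$. Set $c_0=mp/128$. For $k=0,\dots,m-1$:
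>
> 1. If $k=0$, request $p$ throughout $W_0$ and then set $F_0(\pi)=\widehat{\mathcal L}_{W_0}(\pi\,w(2c_0))$. Otherwise request $(c_k-c_{k^-})/\mathrm{low}(k)$ throughout $W_k$ and then set
> $$F_k(\pi)=F_{k^-}(\pi)+\widehat{\mathcal L}_{W_k}\big(\pi\,[w(2c_k)-w(2c_{k^-})]\big).$$
> 2. Let $\pi_k$ minimize $F_k$ over $\Pi$, and set $y_k=\min\{F_k(\pi_k),\,v+2\varepsilon\}$.
> 3. If $y_k<v+2\varepsilon$, let $e_k$ be the strategy that plays $a=\pi_k(x)$ with probability $w(c_k(x,a))$ and otherwise draws from $p(x,\cdot)$. If $y_k=v+2\varepsilon$, let $e_k=p$. Set $c_{k+1}=c_k+e_k$.
>
> Let $\bar y$ and $\bar e$ be the averages of the $y_k$ and the $e_k$. Return
> $$(p_{j+1},v_{j+1})=\begin{cases}\big(\frac1{128}p+\frac{127}{128}\bar e,\ \bar y\big)&\text{if }\bar y\ge v-6\varepsilon,\\[2pt] \big(\frac12p+\frac12\bar e,\ v-2\varepsilon\big)&\text{otherwise.}\end{cases}$$

The second output case handles an unexpectedly good $\bar e$. It keeps the old certificate and keeps $v_{j+1}$ close to $v_j$, so earlier levels remain cheap to replay.

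**Oracle-efficiency.** Every objective minimized over $\Pi$ has the form $\sum_tz_t\mathbf 1\{\pi(x_t)=a_t\}$ with known $z_t\ge0$. Each test and each refinement step therefore takes one oracle call, giving $O(\log T)$ calls per round. Strategies are stored through the policies $\pi_k$ and the branches taken. To evaluate them at a context, rerun the recursions for $c_k$ and $p_j$ at that context. This takes $O(K\sum_{i\le j}m_i)=O(KT\log T)$ operations.

**Theorem 1.** *Fix any partition $\mathcal P$ of $[T]$ into intervals and any distributions $(P_I)_{I\in\mathcal P}$. With probability at least $1-\delta$, Ada-Gate satisfies*
$$\mathrm{Reg}\le\widetilde O\left(\sum_{I\in\mathcal P}\Big(\sqrt{dL_I^\star}+d+\sum_{t\in I}\rho(\mathcal D_t,P_I)\Big)\right).$$

The algorithm does not use $\mathcal P$ or $(P_I)$, so both may be chosen optimally for $\mathcal D_1,\dots,\mathcal D_T$. The proof is in Appendix B.

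## 4 Implications

**Switching regret.** Take $\mathcal P$ to be the stationary periods and apply Cauchy–Schwarz.

**Corollary 1.** *With probability at least $1-\delta$, $\mathrm{Reg}\le\widetilde O(\sqrt{dSL^\star}+dS)$.*

If the environment agrees with an $S$-period environment outside $C$ rounds, Theorem 1 adds only $\widetilde O(C)$ to this bound. Both contexts and losses may be altered in those rounds.

**Dynamic regret.** A partition into intervals of equal length gives the next result, proved in Appendix C.

**Corollary 2.** *With probability at least $1-\delta$,*
$$\mathrm{Reg}\le\widetilde O\Big((d\Delta_\rho TL^\star)^{1/3}+\sqrt{d\Delta_\rho T}+\sqrt{dL^\star}+d\Big).$$

Since $L^\star\le T$, $\Delta_\rho\le\bar\Delta$ and $\mathrm{Reg}\le T$, the two corollaries imply the bound $\widetilde O(\min\{\sqrt{dST},\ (d\bar\Delta)^{1/3}T^{2/3}+\sqrt{dT}\})$ of Chen et al. (2019). Like that bound, they do not imply the guarantee of Ada-BinGreedy in terms of $\Delta$ when $\Delta$ is much smaller than $\Delta_\rho$.

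## 5 Lower Bounds

A version of the standard bandit construction (Auer et al., 2002) shows that every term in the corollaries is needed.

**Theorem 2.** *Let $N\ge K$, $d_0=K\lfloor\log_KN\rfloor\le T$ and $0\le L\le T/2$. There is a class of at most $N$ policies for which the following hold for every algorithm.*

*(a) For each integer $1\le S\le T/d_0$, some environment with at most $S$ periods and $L^\star=L$ has $\mathbb E[\mathrm{Reg}]\ge\frac1{32}\max\{\sqrt{d_0SL},\,d_0S\}$.*

*(b) For each $0\le U\le T/d_0$, some environment with $\bar\Delta\le U$ and $L^\star=L$ has*
$$\mathbb E[\mathrm{Reg}]\ge\tfrac1{64}\max\big\{(d_0UTL)^{1/3},\ \sqrt{d_0UT},\ \sqrt{d_0L},\ d_0\big\}.$$

Here $d_0\ge d/(2\ln K)$, so the gap to the upper bounds is polylogarithmic. The proof is in Appendix C.

## 6 Conclusions

One oracle-efficient algorithm can adapt both to the amount of change and to the loss of the best policy sequence, at rates optimal up to logarithms. Its constants and logarithmic factors are large, and we make no claim of practicality. A remaining question is the optimal oracle-efficient small-loss rate when only the policy-value variation $\Delta$ is controlled.

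## Appendix A. Preliminaries

We use the following form of Freedman's inequality (see Beygelzimer et al., 2011).

**Lemma 1.** *Let $Y_1,\dots,Y_n\in[0,M]$ be adapted, and let $\mathbb E_t$ condition on the past of $Y_t$. For fixed $\eta\in(0,1]$ and $z>0$, with probability at least $1-2e^{-z}$,*
$$\Big|\sum_t(Y_t-\mathbb E_tY_t)\Big|\le\frac\eta M\sum_t\mathbb E_tY_t^2+\frac{Mz}\eta\le\eta\sum_t\mathbb E_tY_t+\frac{Mz}\eta.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes $\exp\big(\pm\frac\eta M\sum(Y_t-\mathbb E_tY_t)-\frac{\eta^2}{M^2}\sum\mathbb E_tY_t^2\big)$ are supermartingales. Apply Markov's inequality. ∎

For $0<c\le c'$, direct calculation and monotonicity of $w$ give
$$w(c')-w(c)=\Big(1-\frac c{c'}\Big)w(c')(1-w(c))\ge\Big(1-\frac c{c'}\Big)\omega(1-\omega)\quad\text{for }\omega\in\{w(c),w(c')\}.\tag{2}$$

**Lemma 2.** *The following hold surely in each epoch.*

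1. *$0\le v_j<4$, and $|v_j-v_i|\le7\varepsilon_i$ for $i\le j$.*
2. *$s_j\le s_{j+1}\le10s_j$, and hence $R_j\le R_{j+1}\le 10R_j$. In the second output case of Refine, $s_{j+1}\ge4s_j$.*
3. *$v_j\le s_j\varepsilon_j\le v_j+8\varepsilon_j$, and $s_j\varepsilon_j\le2s_i\varepsilon_i$ for $i<j$.*
4. *If block $j$ is started, then $j+1\le J$, $K\le m_j<2^J$, $p_j\ge2^{-7j}/K$ and $|W_0|\ge4m_j\beta_j$.*

*Proof.* All $y_k$ lie in $[0,v_j+2\varepsilon_j]$. Hence $v_{j+1}\ge0$ and $-6\varepsilon_j\le v_{j+1}-v_j\le2\varepsilon_j$. Summing gives item 1.

Put $z=v_j/\varepsilon_j$ and $z'=v_{j+1}/\varepsilon_{j+1}\in[8z-48,\,8z+16]$. If $z\ge7$ then $z'\ge z$, and otherwise $s_j=8$. Thus $s_j\le s_{j+1}\le8s_j+16\le10s_j$. In the second output case $z>6$, so $z'=8z-16\ge\max\{32,4(z+1)\}\ge4s_j$.

The first part of item 3 is immediate. The second follows from $v_j+8\varepsilon_j\le v_i+8\varepsilon_i\le2s_i\varepsilon_i$.

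If block $j\ge1$ is started, then $T\ge n_{j-1}\ge\max\{2^{j+1},10m_{j-1}\}$. Also $m_0\le n_0\le T$, and $T<2^J$. This gives the bounds on $j$ and $m_j$. The bound on $p_j$ follows from $p_{j+1}\ge p_j/128$. Finally, each of at most $J$ powers of two contributes at most $m_j$ to $\sum_{1\le k<m_j}\mathrm{low}(k)$. Therefore $|W_0|\ge n_j-4Jm_j\beta_j\ge4m_j\beta_j$. ∎

In particular the algorithm is well defined, $q_t$ gives $p_j$ weight at least $1/(2J)$, and $1\le\kappa_j-\sigma<\kappa_j+\sigma\le2$.

## Appendix B. Proofs for Ada-Gate

Fix $\mathcal P$ and $(P_I)$ as in Theorem 1, and call the members of $\mathcal P$ *segments*. For a set $W$ of rounds, write
$$C_P(W)=\sum_{t\in W}\rho(\mathcal D_t,P),\qquad C(W)=\sum_{I\in\mathcal P}C_{P_I}(W\cap I),\qquad C=C([T]).$$
When a block or epoch is used as a set, it means the rounds actually played in it. We write $R(B)$ for the budget of a block $B$, and $R(E)$ for the budget of the last block of an epoch $E$.

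A level-$i$ slot $W$ of block $j$ is called

- *revealing* if $W\subseteq[T]$ and $\min_\pi\mathcal L_W(\pi)<v_j-10\varepsilon_i$;
- *perturbed* if $C(W)>\lambda R_i$.

Both properties are determined before the slot's coin is tossed. Let $Z_W$ indicate that $W$ is replayed, let $\theta_W=\varepsilon_j/\varepsilon_i$ be the probability of this, and put $H_W=R_j\mathbf 1\{W\text{ is perturbed}\}$.

### B.1 The high-probability event

Each estimate $\widehat{\mathcal L}_W(g)$ used by the algorithm has an associated level $i$ and function $h$ with values in $[0,1]$ such that
$$g\le\frac{|W|}{\beta_i}\,h\,q_t\quad\text{in every played round }t\in W.\tag{3}$$
The objects $W,g,h,i$ are determined when $W$ starts. They are as follows.

- **Refine.** Take $i=j$ and $h=1-w(2c_0)=1/(1+2c_0)$. For $k\ge1$,
$$w(2c_k)-w(2c_{k^-})\le2(c_k-c_{k^-})h=2\,\mathrm{low}(k)\,b_th\le4\,\mathrm{low}(k)\,hq_t.$$
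For $k=0$, we have $w(2c_0)=2c_0h\le4m\,hq_t$.
- **Tests.** In $\mathrm{Test}(i,W)$ we have $|W|q_t\ge n_ip_i/(2J)=16m_i\beta_ip_i$. This is immediate for a replayed slot. For a whole block it follows from $n_j\varepsilon_j/\varepsilon_i=R_j/\varepsilon_i\ge n_i$. For $g=p_i$ take $h=1/(16m_i)$. For $g=\pi\,w(8\kappa_jm_ip_i)$ take $h=1-w(8\kappa_jm_ip_i)$, using $w(c)=c(1-w(c))$ and $\kappa_j\le2$.

**Lemma 3.** *With probability at least $1-\delta$, all of the following hold.*

- **(E1)** *Every completed estimate satisfies $|\widehat{\mathcal L}_W(g)-\mathcal L_W(g)|\le\lambda\mathcal L_W(gh)+\lambda\varepsilon_i$.*
- **(E2)** *On every prefix of a block $j$, $\sum\ell_t(a_t)\le(1+1/s_j)\sum\mathcal L_t(q_t)+s_j\Lambda$.*
- **(E3)** *In every block $j$, at most $2R_j/R_i+\Lambda$ level-$i$ slots are replayed.*
- **(E4)** *In every block $j$, if at least $\lceil\Lambda\varepsilon_i/\varepsilon_j\rceil$ revealing level-$i$ slots begin, then one of the first that many is replayed.*
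- **(E5)** *Summing over all slots that begin, $\sum Z_WH_W\le2\sum\theta_WH_W+2\Lambda\max_ER(E)$.*
- **(E6)** *$\sum_t\ell_t(\pi_t^\star(x_t))\ge L^\star-2\sqrt{\Lambda L^\star}-2\Lambda$.*

*Proof.* For (E1)–(E4), condition on the history at the start of the interval concerned. If the interval is cut short, set all later summands to zero.

For (E1), let $Y_t=g(x_t,a_t)\ell_t(a_t)/q_t(x_t,a_t)$ and $M=|W|/\beta_i$. By (3), $Y_t\le M$ and $\mathbb E_tY_t^2\le M\mathcal L_t(gh)$. Also $\mathbb E_tY_t=\mathcal L_t(g)$. Apply Lemma 1 with $\eta=\lambda$ and $z=\Gamma$, and note that $\Gamma/(\lambda\beta_i)\le\lambda\varepsilon_i$. At most $(2J+1)(N+1)\le6JN$ estimates start in any round, so the failure probability is at most $12JTe^{-\Lambda}$.

Statements (E2), (E3) and (E6) follow from Lemma 1 with $M=1$, $z=\Lambda$, and $\eta$ equal to $1/s_j$, $1$ and $\min\{1,\sqrt{\Lambda/L^\star}\}$ respectively. In (E3), the replay probabilities sum to at most $(n_j/n_i)(\varepsilon_j/\varepsilon_i)=R_j/R_i$. The union bounds have at most $T^2$, $JT$ and $1$ terms. Each of the at most $JT$ instances of (E4) fails with probability at most $e^{-\Lambda}$.

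For (E5), order the slots by their coin tosses. For each $M\in\{1,2,4,\dots,2^{J+4}\}$, apply Lemma 1 to $Z_WH_W\mathbf 1\{H_W\le M\}$ with $\eta=1$ and $z=\Lambda$. All budgets are at most $10T$, so we may use the least such $M$ that is at least $\max_ER(E)$.

The total failure probability is at most $31JT^2e^{-\Lambda}\le\delta$. ∎

From now on we work on this event, and the argument is deterministic. For every distribution $P$, (E1) implies
$$|\widehat{\mathcal L}_W(g)-\mathcal L_P(g)|\le\lambda\mathcal L_P(gh)+\lambda\varepsilon_i+2C_P(W)/|W|.\tag{4}$$

### B.2 Refinement

**Lemma 4.** *Suppose level $j$ is $2$-good for $P$, and block $j$, denoted $B$, satisfies $C_P(B)\le\lambda R_j$. Then, summing over the steps of Refine that are executed,*
$$\sum_k(\mathcal L_P(e_k)-y_k)_+\le m_j\varepsilon_j/16.\tag{5}$$
*If the block is completed, level $j+1$ is $1$-good for $P$.*

*Proof.* Omit the index $j$ and write $\mathcal L=\mathcal L_P$.

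**Estimation error.** Let $\mathrm{path}(k)=\{k,k^-,(k^-)^-,\dots,0\}$, which has at most $J+1$ elements. Sum (4) along this path. The weights telescope, so with $\omega=w(2c_k)$ and $h=1-w(2c_0)$,
$$|F_k(\pi)-\mathcal L(\pi\omega)|\le\lambda\mathcal L(\pi\omega h)+\xi_k,\qquad\xi_k=2J\lambda\varepsilon+2\sum_{r\in\mathrm{path}(k)}\frac{C_P(W_r)}{|W_r|}.\tag{6}$$
An index $r\ge1$ belongs to $\mathrm{path}(k)$ only if $r\le k<r+\mathrm{low}(r)$. Thus every $r$, including $0$, lies on at most $|W_r|/(4\beta)$ paths. It follows that
$$\sum_k\xi_k\le2J\lambda m\varepsilon+\frac{C_P(B)}{2\beta}\le18J\lambda m\varepsilon\le2^{-17}m\varepsilon.$$
Put $\mu=2^{-12}$ and $\zeta_k=4\mu\varepsilon+\xi_k$. Then $\sum_k\zeta_k\le2^{-9}m\varepsilon$.

**Using the old certificate.** Let $\omega^\circ=w(16mp)=w(2^{10}\cdot2c_0)$. Since level $j$ is $2$-good,
$$\mathcal L(\pi\omega^\circ)\ge v-2\varepsilon\ge y_k-4\varepsilon\quad\text{for all }\pi.\tag{7}$$
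Pointwise, $h\le2^{10}(1-\omega^\circ)$ and $\omega^\circ\le2^{10}\omega$. Using $\lambda\le2^{-22}$,
$$\lambda\omega h\le\mu\omega(1-\omega^\circ)=\mu(\omega-\omega^\circ)+\mu\omega^\circ(1-\omega)\le\mu(\omega-\omega^\circ)+\tfrac14\omega(1-\omega).$$
By (2), both $w(4c_k)-\omega$ and $\omega-w(c_k)$ are at least $\frac12\omega(1-\omega)$. Consequently
$$\omega+\lambda\omega h\le(1+\mu)w(4c_k)-\mu\omega^\circ,\qquad\omega-\lambda\omega h\ge(1-\mu)w(c_k)+\mu\omega^\circ.$$

Combine the first inequality with (6) and (7). For every $\pi$,
$$y_k\le F_k(\pi)\le(1+\mu)\mathcal L(\pi\,w(4c_k))-\mu y_k+\zeta_k,$$
and therefore
$$\mathcal L(\pi\,w(4c_k))\ge y_k-\zeta_k.\tag{8}$$
In a gated step, the second inequality similarly gives
$$y_k=F_k(\pi_k)\ge(1-\mu)\mathcal L(\pi_kw(c_k))+\mu y_k-\zeta_k,$$
and therefore
$$\mathcal L(\pi_kw(c_k))\le y_k+2\zeta_k.\tag{9}$$

**Cost of the gate.** In a gated step, $e_k=\pi_kw(c_k)+f_kp$, where $f_k(x)=1-w(c_k(x,\pi_k(x)))$. At the pair $(x,\pi_k(x))$,
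$$c_{k+1}\ge c_k+w(c_k)=c_k(1+f_k(x))\ge c_k2^{f_k(x)}.$$
Each coordinate of $c_k$ is nondecreasing. Over the block it grows by a factor of at most $129/\inf p\le2^{8+7j}K\le2^{9J}$, by Lemma 2. Summing over the $K$ actions shows that $\sum_kf_k(x)\le9KJ$ for every $x$, where the sum is over gated steps. Hence
$$\sum_k\mathcal L(f_kp)\le9KJ\,\mathcal L(p)\le9KJ(v+2\varepsilon)\le18KJs\varepsilon\le m\varepsilon/32.$$
In every other step, $\mathcal L(e_k)=\mathcal L(p)\le v+2\varepsilon=y_k$. Together with (9), this bounds the left side of (5) by $(2^{-8}+2^{-5})m\varepsilon\le m\varepsilon/16$.

**The new level.** Suppose the block is completed, and mark level $j+1$ with primes. By (5), $\mathcal L(\bar e)\le\bar y+\varepsilon/16$.

In the first output case, $\mathcal L(p)\le\bar y+8\varepsilon$. Thus $\mathcal L(p')\le\bar y+\varepsilon/16+\varepsilon/16=v'+\varepsilon'$. Moreover $4c_k\le4c_m\le8mp'\le8m'p'$. Averaging (8) over $k$ gives $\mathcal L(\pi\,w(8m'p'))\ge\bar y-2^{-9}\varepsilon\ge v'-\varepsilon'$.

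In the second case,
$$\mathcal L(p')\le\tfrac12(v+2\varepsilon)+\tfrac12(v-6\varepsilon+\varepsilon/16)\le v'+\varepsilon'.$$
Here $m'\ge4m$ and $p'\ge p/2$, so $8m'p'\ge16mp$. The old certificate gives $\mathcal L(\pi\,w(8m'p'))\ge v-2\varepsilon=v'$. ∎

### B.3 Tests and restarts

**Lemma 5.** *Consider $\mathrm{Test}(i,W)$ in block $j$.*

1. *If it passes, then $\min_\pi\mathcal L_W(\pi)\ge v_i-3\varepsilon_i$. In particular, it fails on every revealing slot.*
2. *Suppose $C_P(W)\le\lambda\varepsilon_i|W|$. If level $i$ is $(\kappa_j-\sigma)$-good for $P$, the test passes. If the test passes, level $i$ is $(\kappa_j+\sigma)$-good for $P$.*

*Proof.* Let $\omega=w(8\kappa_jm_ip_i)$ and $\omega_\pm=w(8(\kappa_j\pm\sigma)m_ip_i)$. Since $\kappa_j+\sigma\le2$ and $\lambda\le\sigma/2$, (2) gives
$$\omega_-\le\omega-\lambda\omega(1-\omega),\qquad\omega+\lambda\omega(1-\omega)\le\omega_+\le1.$$
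By (E1), $\widehat{\mathcal L}_W(\pi\omega)\le\mathcal L_W(\pi)+\lambda\varepsilon_i$. This proves the first claim of item 1. The second follows from $v_i\ge v_j-7\varepsilon_i$.

For item 2, (4) gives
$$\mathcal L_P(\pi\omega_-)-3\lambda\varepsilon_i\le\widehat{\mathcal L}_W(\pi\omega)\le\mathcal L_P(\pi\omega_+)+3\lambda\varepsilon_i,$$
$$|\widehat{\mathcal L}_W(p_i)-\mathcal L_P(p_i)|\le\frac{\lambda\mathcal L_P(p_i)}{16m_i}+3\lambda\varepsilon_i.$$
If the level is good, then $\mathcal L_P(p_i)\le v_i+2\varepsilon_i$. If the test passes, the last display gives $\mathcal L_P(p_i)\le2(v_i+3\varepsilon_i)$. In either case $\mathcal L_P(p_i)\le4s_i\varepsilon_i$, so the right side of that display is at most $4\lambda\varepsilon_i$. Both implications follow because $4\lambda\le\sigma$. ∎

**Lemma 6.** *Suppose an epoch lies within a segment $I$ and ends in a restart. Suppose also that $C(B)\le\lambda R(B)$ for each of its last two blocks, or for its only block. Then its last block contains a replayed, perturbed slot.*

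*Proof.* Let $P=P_I$ and let $j$ be the last block. We first show that all levels $i\le j$ are $(\kappa_j-\sigma)$-good for $P$.

If $j=0$, this holds because $v_0=\varepsilon_0=1$. Otherwise block $j-1$ passed its end-of-block tests. Lemma 5 shows that the levels $i\le j-1$ are good with parameter $\kappa_{j-1}+\sigma=\kappa_j-\sigma\le2$. Lemma 4, applied to block $j-1$, then shows that level $j$ is $1$-good.

By Lemma 5, condition (c) cannot cause the restart, and condition (b) can cause it only through a perturbed slot. It remains to exclude condition (a).

Fix a prefix of the block. Since $\mathcal L_P(p_i)\le v_i+2\varepsilon_i\le v_j+9\varepsilon_i$,
$$\mathcal L_P(q_t)-v_j\le2\varepsilon_j+(\mathcal L_P(b_t)-v_j-2\varepsilon_j)_++9\sum_{i<j}\alpha_{t,i}\varepsilon_i.$$
The middle term vanishes on $W_0$. On $W_k$ it is at most the average of $(\mathcal L_P(e_r)-y_r)_+$ over $r\in[k^-,k)$. Intervals $[k^-,k)$ of the same length are disjoint, so each $r$ lies in at most $J$ of them. By (5), the middle terms sum to at most $4\beta_jJ\cdot m_j\varepsilon_j/16\le R_j$.

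For each $i<j$, (E3) and $R_i\le R_j$ give
$$\sum_t\alpha_{t,i}\varepsilon_i\le\frac{R_j+R_i(2R_j/R_i+\Lambda)}{2J}\le\frac{\Lambda R_j}J,$$
where we used $\Lambda\ge4$. Passing from $P$ to $\mathcal D_t$ costs at most $R_j$. Therefore
$$\sum_t(\mathcal L_t(q_t)-v_j)\le(4+9\Lambda)R_j\le10\Lambda R_j.$$
Finally, $s_j\ge8$, $n_jv_j/s_j\le R_j$ and $s_j\Lambda\le R_j$. Hence (E2) gives
$$\sum_t(\ell_t(a_t)-v_j)\le\tfrac98\cdot10\Lambda R_j+2R_j\le12\Lambda R_j,$$
so condition (a) is never met. ∎

### B.4 Summing over epochs

Let $v(t)$ be the value $v_j$ of the block containing round $t$. Define
$$V_A=\sum_{t\in A}v(t),\qquad\Psi=\sum_{I\in\mathcal P}\big(\sqrt{DV_I}+D\big).$$

**Lemma 7.** $\sum_ER(E)=O(\Lambda\Psi+JC/\lambda)$.

*Proof.* Consider a completed block $j$ of an epoch $E$. Either $s_j=8$, or $s_j\le2v_j/\varepsilon_j$ and hence $R_j^2=Ds_jn_j\varepsilon_j\le2DV_E$. Since $R_0=8D$ and $R_{j+1}\le10R_j$,
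$$R(E)=O\big(\sqrt{DV_E}+D\big)=O(\Psi).\tag{10}$$

Divide the epochs into three groups.

**First group.** This consists of the last epoch and all epochs not contained in a segment. There are at most $|\mathcal P|$ of these, and each segment meets at most three. Using $\sqrt{V_E}\le\sum_I\sqrt{V_{E\cap I}}$ in (10), their budgets sum to $O(\Psi)$.

**Second group.** This consists of the other epochs in which one of the last two blocks has $C(B)>\lambda R(B)$. For these, $R(E)\le10C(E)/\lambda$, so their budgets sum to at most $10C/\lambda$.

**Third group.** Lemma 6 applies to every remaining epoch, so their budgets sum to at most $\sum Z_WH_W$. To use (E5), we bound $\sum\theta_WH_W$. For a perturbed level-$i$ slot in block $j$, Lemma 2 gives
$$\theta_WH_W=Ds_j\varepsilon_j/\varepsilon_i\le2R_i\le2C(W)/\lambda.$$
Each round lies in at most $J$ completed slots, so completed slots contribute at most $2JC/\lambda$. An epoch $E$ has at most one uncompleted slot per level, all in its last block $j$. These contribute at most $R(E)\sum_{i<j}8^{i-j}\le R(E)/7$.

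Combining the three groups with (E5) and (10),
$$\sum_ER(E)\le O(\Lambda\Psi+JC/\lambda)+\tfrac27\sum_ER(E).$$
Rearranging proves the lemma. ∎

Next we bound how far the values $v(t)$ can remain above the benchmark. Put
$$u_I=\min_\pi\mathcal L_{P_I}(\pi),\qquad X_I=\sum_{t\in I}(v(t)-u_I)_+,\qquad X=\sum_IX_I.$$

**Lemma 8.** $X=O\big(J\Lambda\sum_BR(B)+\Psi+C\big)$.

*Proof.* Fix a block $B$ with index $j$. If $i<j$ and $10\varepsilon_i<v_j$, then Lemma 2 gives
$$s_i\varepsilon_i\le v_j+15\varepsilon_i\le3v_j.\tag{11}$$

**Revealing slots.** A replayed revealing slot ends the epoch when it is completed, by Lemma 5. By (E4), at most $2\Lambda\varepsilon_i/\varepsilon_j$ revealing level-$i$ slots are therefore completed in $B$. If any exists, then $10\varepsilon_i<v_j$ and (11) applies. Assign weight $R_i$ to each such slot. Their total weight at level $i$ is at most
$$2\Lambda Ds_i\varepsilon_i/\varepsilon_j\le6\Lambda Dv_j/\varepsilon_j\le6\Lambda R_j.$$
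Over all levels, the total weight is at most $6J\Lambda R_j$.

**One segment within the block.** Let $A=B\cap I$ and $\gamma=v_j-u_I$. The sets $A$ with $\gamma\le160\varepsilon_j$ together contribute at most $160R_j$ to $X$. Otherwise, since $\gamma\le v_j<4$, there is a level $i<j$ with $20\varepsilon_i<\gamma\le160\varepsilon_i$. Inequality (11) applies to this level.

If $|A|<4n_i$, then
$$(\gamma|A|)^2\le4\gamma^2n_i|A|=O(Ds_i\varepsilon_i|A|)=O(Dv_j|A|),$$
so $\gamma|A|=O(\sqrt{DV_A})$.

If $|A|\ge4n_i$, then $A$ contains at least $|A|/n_i-2\ge|A|/(2n_i)$ completed level-$i$ slots. A non-revealing one satisfies
$$u_I+C(W)/n_i\ge\min_\pi\mathcal L_W(\pi)\ge v_j-10\varepsilon_i,$$
which gives $\gamma n_i\le2C(W)$. For a revealing one, use $\gamma n_i\le160R_i$. Thus $\gamma|A|$ is at most $4C(A)$ plus $320$ times the weight of the revealing slots inside $A$.

**All blocks.** The contribution of $B$ to $X$ is therefore
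$$O\Big(J\Lambda R(B)+C(B)+\sum_I\sqrt{DV_{B\cap I}}\Big).$$
If $B$ lies in one segment, the last sum is at most $\sqrt{Dn_jv_j}\le R_j$. Each segment meets at most two blocks that lie in no single segment. The last sums for those blocks total at most $2\Psi$. ∎

**Proof of Theorem 1.** An epoch has at most $J$ blocks, so $\sum_BR(B)\le J\sum_ER(E)$. By Lemmas 7 and 8, there is a number $1\le G=O(J^4\Lambda^2)$ such that
$$X+\sum_BR(B)\le G(\Psi+C).\tag{12}$$
For $t\in I$ we have $u_I\le\mathcal L_t(\pi_t^\star)+\rho(\mathcal D_t,P_I)$. Therefore
$$V_I\le L_I^\star+C(I)+X_I.\tag{13}$$
By the arithmetic–geometric mean inequality,
$$\sqrt{DV_I}\le\sqrt{DL_I^\star}+D+C(I)+\frac{GD}2+\frac{X_I}{2G}.$$
Sum over $I$ and use $X/(2G)\le(\Psi+C)/2$ from (12). Rearranging gives
$$\Psi\le2\sum_I\sqrt{DL_I^\star}+(4+G)D|\mathcal P|+3C.\tag{14}$$

Restart condition (a) ensures that $\sum_{t\in B}(\ell_t(a_t)-v(t))\le12\Lambda R(B)+1$ in every block. With (13) and (E6), this yields
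$$\mathrm{Reg}\le C+X+13\Lambda\sum_BR(B)+2\sqrt{\Lambda L^\star}+2\Lambda.$$
Substitute (12) and (14), and use $D=\widetilde O(d)$ and $\sqrt{L^\star}\le\sum_I\sqrt{L_I^\star}$. ∎

## Appendix C. Omitted Proofs in Sections 4 and 5

**Proof of Corollary 2.** For an integer $n\ge1$, divide $[T]$ into at most $n$ intervals of length at most $\lceil T/n\rceil$. Let $P_I$ be the first distribution in $I$. The triangle inequality gives
$$\sum_I\sum_{t\in I}\rho(\mathcal D_t,P_I)\le(\lceil T/n\rceil-1)\Delta_\rho\le T\Delta_\rho/n.$$
By Theorem 1 and Cauchy–Schwarz, $\mathrm{Reg}\le\widetilde O(\sqrt{dnL^\star}+dn+T\Delta_\rho/n)$. If $\Delta_\rho=0$, take $n=1$. Otherwise take
$$n=\Big\lceil\min\big\{\sqrt{T\Delta_\rho/d},\ (T\Delta_\rho)^{2/3}(dL^\star)^{-1/3}\big\}\Big\rceil,$$
reading the second entry as infinity when $L^\star=0$. ∎

**Proof of Theorem 2.** Let $r=\lfloor\log_KN\rfloor$. Contexts are uniform on $[r]$, and $\Pi$ consists of all maps $[r]\to[K]$. Put $\varphi(S)=\max\{d_0S,\sqrt{d_0SL}\}$.

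(a) Set $u=L/T\le1/2$ and $\gamma=\varphi(S)/(8T)\le1/8$. Divide time into $S$ periods of length at most $n=2T/S$. For each period and context, choose a target action independently and uniformly. Given the context, losses are independent Bernoulli variables, with mean $u$ for the target and $u+\gamma$ for the other actions. Then $L^\star=L$.

Fix a period, a context $x$, and all other targets. Let $Q_a$ be the law of the interaction when the remaining target is $a$. Let $Q_0$ be its law when all actions at $x$ have mean $u+\gamma$ in this period. Let $\nu_a$ be the expected number of plays of $(x,a)$ in the period under $Q_0$. Then $\frac1K\sum_a\nu_a\le n/d_0$.

Write $\mathrm{TV}$ for the largest difference in the probability of an event. Coupling the observations until their first disagreement gives $\mathrm{TV}(Q_0,Q_a)\le\gamma\nu_a$. If $u>0$, the chain rule gives $\mathrm{KL}(Q_0\|Q_a)\le\nu_a\gamma^2/(u(1-u))$. Pinsker's inequality then gives $\mathrm{TV}(Q_0,Q_a)\le\gamma\sqrt{\nu_a/u}$. Hence
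$$\frac1K\sum_a\mathrm{TV}(Q_0,Q_a)\le\min\Big\{\frac{\gamma n}{d_0},\ \gamma\sqrt{\frac n{d_0u}}\Big\}\le\frac14.$$
The last step uses the first entry when $\varphi(S)=d_0S$ and the second otherwise.

The current context is independent of the past. So, given context $x$ in any round of the period, the learner picks the target with probability at most $1/K+1/4\le3/4$, averaged over the target. The expected regret over the random environment is at least $\gamma T/4=\varphi(S)/32$. Some fixed choice of targets attains this value.

(b) At a boundary between periods, at most two Bernoulli means change for each context, each by $\gamma$. The environments above therefore satisfy
$$\bar\Delta\le4\gamma(S-1)=\frac{(S-1)\varphi(S)}{2T}.$$
Let $S_0\ge0$ solve $S_0\varphi(S_0)=UT$. Then $S_0\le T/d_0$ and $\varphi(S_0)=\max\{\sqrt{d_0UT},(d_0UTL)^{1/3}\}$. Take $S=\max\{1,\lfloor S_0\rfloor\}$. This gives $\bar\Delta\le U$ and $\varphi(S)\ge\max\{\varphi(1),\varphi(S_0)/2\}$, so the claim follows from part (a). ∎
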